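\documentclass[fontsize=10pt,headings=small]{scrartcl}
\usepackage{a4wide}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\newtheorem{Definition}{Definition}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{Remark}{Remark}

\title{A short proof of deformation stability for Gabor scattering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
\noindent
This paper gives a short, self-contained proof of the theorem of Bammer, D\"orfler and Harar that Gabor scattering of musical tones is stable under envelope changes and frequency modulation. One application of the Cauchy--Schwarz inequality replaces their analysis of the envelopes. It gives a smaller constant and needs no restriction on the size or smoothness of the bounded displacement. The published bound for frequency modulation is false for long tones. We prove it for tones of duration at most one, and in general with a factor equal to the square root of the duration, whose order cannot be improved. The accompanying invariance results for the first two layers are also derived, the second one without Fourier analysis.

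\section{Introduction}
\noindent
A representation used for audio classification should change little when a note is played with slightly different timing or with some vibrato. Mallat's \textit{scattering transform}~\cite{mallat}, a cascade of fixed filters and moduli, is a model of a convolutional network for which statements of this kind can be proven. And\'en and Mallat applied it to audio~\cite{AM}, and Wiatowski and B\"olcskei extended it from wavelets to general frames~\cite{WB}.

Bammer, D\"orfler and Harar~\cite{BDH} built the cascade from Gabor frames and called it Gabor scattering (GS). For tones $f(t)=\sum_{n=1}^N A_n(t)e^{2\pi i n\xi_0t}$, they describe the first two layers (\cite{BDH}, Propositions~1 and~2) and then state deformation stability of the whole feature vector $\Phi(f)$ (\cite{BDH}, Proposition~3). The last result is our main subject. We obtain both of its parts from the single estimate
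\begin{equation}\label{eq:main}
\|\Phi(f)-\Phi(\mathfrak Df)\|_2\le\sum_{n=1}^N\Big(\sqrt2\,\|\tau\|_\infty\|A_n'\|_2+\varepsilon\|A_n\|_2\Big),
\end{equation}
where $\mathfrak D$ displaces the envelopes by $\tau(t)$ and multiplies each harmonic by a phase factor within distance $\varepsilon$ of $1$. The complete proof is in Section~\ref{deform}, which can be read directly after the definitions.

\subsection{Decoupling and Earlier Proofs}
\noindent
Like \cite{BDH}, we use the decoupling technique of~\cite{WB}: as $\Phi$ is contractive, it suffices to bound $\|f-\mathfrak Df\|_2$. Contractivity follows from Mallat's telescoping argument~\cite{mallat,WB}, which we include. Most of the work in \cite{BDH} goes into the bound for $A_n(t+\tau(t))-A_n(t)$, which follows Grohs, Wiatowski and B\"olcskei (\cite{GWB}, Lemma~1). There, the mean value theorem produces a local supremum of $|A_n'|$. To integrate it, one passes to a decaying majorant, splits the domain, removes the supremum by monotonicity and rescales, using $\|\tau\|_\infty<\frac12$.

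Among later results, the closest is that of Nicola and Trapasso (\cite{NT}, Proposition~4.3). It allows every bounded $\tau$, but the bound is the $L^2$ norm of the same local supremum, which then remains to be estimated. Koller et al.~\cite{KGMB} avoid the supremum by assuming $\tau\in C^1$ with small derivative, and the recent two-dimensional results of Getter and Trapasso~\cite{GT} also restrict the derivative of $\tau$. No such hypothesis is available in~\cite{BDH}.

Our observation is that on the line neither the supremum nor regularity of $\tau$ is needed. The textbook estimate behind the embedding $H^1(\mathbb R)\subset C^{1/2}(\mathbb R)$ bounds the squared increment by a local \emph{integral} of $|A_n'|^2$, and this can be integrated over $t$ exactly. We claim no novelty for that elementary estimate itself.

\subsection{Relation to the Published Statements}
\noindent
The envelope part of (\cite{BDH}, Proposition~3) is proven in full. The frequency modulation part asserts the bound $\varepsilon\sum_n 1/n$. This cannot be proven as printed, because it is false for long tones: its derivation replaces $\|A_n\|_2$ by $\|A_n\|_\infty$. Equation~\eqref{eq:main} holds for all tones and gives the printed bound whenever $\|A_n\|_2\le 1/n$.

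Similarly, the error bound of (\cite{BDH}, Proposition~1) tacitly uses that the first window is supported in $[-\alpha_1,\alpha_1]$. Section~\ref{inv} gives a version without a support restriction, which contains that case. Section~\ref{examples} has counterexamples to both printed statements.

\section{Materials and Methods}
\subsection{Gabor Scattering}
\noindent
Put $\mathcal H_0=L^2(\mathbb R)$ and $\mathcal H_\ell=\ell^2(\mathbb Z)$ for $\ell\ge1$. We write $T_xg(t)=g(t-x)$, $M_\omega g(t)=e^{2\pi i\omega t}g(t)$ and $\hat g(\omega)=\int g(t)e^{-2\pi i\omega t}dt$. Layer $\ell\ge1$ has a window $0\ne g_\ell\in\mathcal H_{\ell-1}$, lattice parameters $\alpha_\ell,\beta_\ell>0$ and a set $J_\ell$ of frequency channels. Here $J_1=\mathbb Z$. For $\ell\ge2$, the numbers $\alpha_\ell$ and $1/\beta_\ell$ are integers and $J_\ell=\{0,\dots,1/\beta_\ell-1\}$. The Gabor coefficients of $x\in\mathcal H_{\ell-1}$ in channel $j$ are
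\[
V_\ell[j]x(k)=\langle x,M_{\beta_\ell j}T_{\alpha_\ell k}g_\ell\rangle,\qquad k\in\mathbb Z.
\]
For deformation stability we assume, as in~\cite{BDH}, that the upper frame bounds are at most one:
\begin{equation}\label{eq:frame}
\sum_{j\in J_\ell}\|V_\ell[j]x\|_2^2\le\|x\|_2^2\qquad\text{for all }\ell\ge1,\ x\in\mathcal H_{\ell-1}.
\end{equation}

\begin{Definition}[Gabor Scattering]
Let $U_\ell[j]x=|V_\ell[j]x|$. For a path $q=(j_1,\dots,j_\ell)\in J_1\times\dots\times J_\ell$, set $U[q]f=U_\ell[j_\ell]\cdots U_1[j_1]f$. For the empty path, set $U[q]f=f$.
\end{Definition}

\begin{Definition}[Feature Extractor]\label{def:Phi}
Let $\mathcal B^\ell$ be the set of paths of length $\ell$ with nonzero entries. Then
\[
\Phi(f)=\big(V_{\ell+1}[0]\,U[q]f\big)_{\ell\ge0,\;q\in\mathcal B^\ell},
\]
and $\|\Phi(f)\|_2^2$ is the sum of the squared $\ell^2$ norms of these sequences.
\end{Definition}

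\begin{Remark}\label{rem:conv}
The output $V_{\ell+1}[0]x$ consists of samples of $x*\phi_\ell$, where $\phi_\ell(t)=\overline{g_{\ell+1}(-t)}$ is the output-generating atom. Definition~\ref{def:Phi} spells out two conventions under which \eqref{eq:frame} gives the contractivity quoted in~\cite{BDH}. The output channel is sampled on the lattice like all other channels, and, as in~\cite{WB}, it is not propagated further. Remark~\ref{rem:literal} treats the case where these conventions are dropped.
\end{Remark}

\subsection{Musical Signal Model}
\noindent
The class $\mathcal T$ of tones from~\cite{BDH} consists of the signals
\[
f(t)=\sum_{n=1}^NA_n(t)e^{2\pi in\xi_0t},\qquad \xi_0>0,\quad A_n\in C_c^\infty(\mathbb R),\quad 0\le A_n\le\frac1n.
\]
We say that $f$ has \emph{duration at most $L$} if each set $\{A_n>0\}$ has measure at most $L$. Given bounded measurable real functions $\tau,\tau_1,\dots,\tau_N$, the deformed tone is
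\[
\mathfrak Df(t)=\sum_{n=1}^NA_n\big(t+\tau(t)\big)\,e^{2\pi i(n\xi_0t+\tau_n(t))}.
\]
It is an \emph{envelope change} if all $\tau_n$ vanish and a \emph{frequency modulation} if $\tau$ vanishes. Decay is measured by the weight $w(t)=(1+|t|^s)^{-1}$, where $s>1$. Since $w(t)\le\min(1,1/|t|)$, we have $\|w\|_2\le2$.

\section{Theoretical Results}
\subsection{Gabor Scattering of Tones}
\subsubsection{Invariance}\label{inv}
\noindent
In this section only, assume that $|\hat g_1|\le C_{\hat g_1}w$ and $C_{g_1}=\|tg_1(t)\|_1<\infty$; in particular, $g_1\in L^1(\mathbb R)$. Let $g_1(t)=0$ for $|t|>R$, where $R=\infty$ is allowed. Fix $f\in\mathcal T$, a channel $j$ and $n_0\in\{1,\dots,N\}$ with $|\beta_1j-n_0\xi_0|\le\xi_0/2$. Write
\[
a(k)=A_{n_0}(\alpha_1k),\qquad c=|\hat g_1(n_0\xi_0-\beta_1j)|.
\]
For real windows, with which \cite{BDH} computes, the sign of the argument of $\hat g_1$ is immaterial. The first layer is handled by freezing the envelopes. This idea is taken from~\cite{AM,BDH}, and we only shorten the calculation.

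\begin{Proposition}[Layer 1]\label{prop:one}
We have $U_1[j]f=c\,a+E_1$, where
\begin{equation}\label{eq:E1}
|E_1(k)|\le C_{g_1}\sum_{n=1}^N\sup_{|t-\alpha_1k|\le R}|A_n'(t)|
+C_{\hat g_1}\sum_{n\ne n_0}\frac1n\,w\Big(\xi_0\big(|n-n_0|-\tfrac12\big)\Big).
\end{equation}
\end{Proposition}

\begin{Remark}
For $R=\alpha_1$, the first term is that of (\cite{BDH}, Proposition~1). The last sum is at most the sum $\sum_{m=2-n_0}^{N-n_0}(n_0+m-1)^{-1}w(\xi_0(m-\frac12))$ appearing there: put $m=n-n_0+1$ for $n<n_0$ and $m=n-n_0$ for $n>n_0$.
\end{Remark}

\begin{proof}
In the integral $V_1[j]f(k)$, replace every $A_n(t)$ by $A_n(\alpha_1k)$. By the mean value theorem, the integral changes by at most the first term of \eqref{eq:E1}. It becomes a sum of $N$ numbers with moduli $A_n(\alpha_1k)|\hat g_1(n\xi_0-\beta_1j)|$. For $n=n_0$, this modulus is $c\,a(k)$. The others add up to at most the second term of \eqref{eq:E1}, because $|n\xi_0-\beta_1j|\ge\xi_0(|n-n_0|-\frac12)$.
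\end{proof}

\begin{Proposition}[Layer 2]\label{prop:two}
If $g_2\in\ell^1(\mathbb Z)$, then for every $h\in J_2$
\[
U_2[h]U_1[j]f(m)=c\,\big|\langle M_{-\beta_2h}a,T_{\alpha_2m}g_2\rangle\big|+E_2(m),
\qquad\|E_2\|_\infty\le\|E_1\|_\infty\|g_2\|_1.
\]
\end{Proposition}

\begin{Remark}
In (\cite{BDH}, Proposition~2) there are hypotheses on $\hat A_{n_0}$ and $\hat g_2$ and a further nonnegative error term. They come from separating the aliases in the spectrum of $a$. As $g_2$ is a sequence, the envelope enters the main term only through its samples $a$, so this step can be omitted.
\end{Remark}

\begin{proof}
Let $\gamma=M_{\beta_2h}T_{\alpha_2m}g_2$. Then
$|E_2(m)|=\big||\langle ca+E_1,\gamma\rangle|-|\langle ca,\gamma\rangle|\big|\le|\langle E_1,\gamma\rangle|\le\|E_1\|_\infty\|g_2\|_1$.
\end{proof}

\begin{Corollary}[Outputs of Layers 1 and 2]
If $g_2,g_3\in\ell^1(\mathbb Z)$, then
\begin{align*}
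\|(U_1[j]f)*\phi_1-c\,a*\phi_1\|_\infty&\le\|E_1\|_\infty\|\phi_1\|_1,\\
\|(U_2[h]U_1[j]f)*\phi_2-c\,(U_2[h]a)*\phi_2\|_\infty&\le\|E_2\|_\infty\|\phi_2\|_1.
\end{align*}
\end{Corollary}

\begin{Remark}
Up to these errors, the first output sees only an average of the envelope, and the second depends on the pitch only through the factor $c$. The squared right-hand sides printed in (\cite{BDH}, Corollaries~1 and~2) are bounds for the squared errors, as the proof given there shows.
\end{Remark}

\begin{proof}
The two differences are $E_1*\phi_1$ and $E_2*\phi_2$.
\end{proof}

\subsubsection{Deformation Stability}\label{deform}
\noindent
We now prove the main result. The only property of the windows that we use is \eqref{eq:frame}.

\begin{Lemma}[Contractivity]\label{lem:contr}
For all $f,h\in L^2(\mathbb R)$, we have $\|\Phi(f)-\Phi(h)\|_2\le\|f-h\|_2$.
\end{Lemma}

\begin{proof}
Let $x_q=U[q]f-U[q]h$ and $d_\ell=\sum_{q\in\mathcal B^\ell}\|x_q\|_2^2$. For $q\in\mathcal B^\ell$, the reverse triangle inequality gives $|x_{(q,j)}|\le|V_{\ell+1}[j]x_q|$ pointwise. Hence, by \eqref{eq:frame},
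\[
\sum_{q\in\mathcal B^\ell}\|V_{\ell+1}[0]x_q\|_2^2+d_{\ell+1}\le d_\ell .
\]
Summing over $\ell$ gives $\|\Phi(f)-\Phi(h)\|_2^2\le d_0=\|f-h\|_2^2$.
\end{proof}

\begin{Lemma}[Displacement]\label{lem:disp}
Let $A\in C^1(\mathbb R)$ with $A'\in L^2(\mathbb R)$, and let $\tau$ be real, bounded and measurable. Then
\[
\|A(\cdot+\tau(\cdot))-A\|_2\le\sqrt2\,\|\tau\|_\infty\|A'\|_2 .
\]
\end{Lemma}

\begin{proof}
Let $\delta=\|\tau\|_\infty$. By the Cauchy--Schwarz inequality, for almost every $t$,
\[
|A(t+\tau(t))-A(t)|^2=\Big|\int_0^{\tau(t)}A'(t+u)\,du\Big|^2\le\delta\int_{-\delta}^{\delta}|A'(t+u)|^2\,du .
\]
The integral of the right-hand side over $t\in\mathbb R$ equals $2\delta^2\|A'\|_2^2$.
\end{proof}

\begin{Proposition}[Deformation Stability]\label{prop:main}
Let $f\in\mathcal T$, $0\le\varepsilon\le2$ and $\|\tau_n\|_\infty\le\frac1{2\pi}\arccos(1-\frac{\varepsilon^2}2)$ for all $n$. Then Equation~\eqref{eq:main} holds. In particular:
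\begin{itemize}
\item For an envelope change, if $|A_n'|\le C_nw$ for all $n$, then
\[
\|\Phi(f)-\Phi(\mathfrak Df)\|_2\le D\,\|\tau\|_\infty\sum_{n=1}^NC_n,\qquad D=\sqrt2\,\|w\|_2\le2\sqrt2 .
\]
\item For a frequency modulation, if $f$ has duration at most $L$, then
\[
\|\Phi(f)-\Phi(\mathfrak Df)\|_2\le\varepsilon\sum_{n=1}^N\|A_n\|_2\le\sqrt L\;\varepsilon\sum_{n=1}^N\frac1n .
\]
\end{itemize}
\end{Proposition}

\begin{proof}
Up to the unimodular factor $e^{2\pi in\xi_0t}$, the $n$-th summand of $\mathfrak Df-f$ is
\[
e^{2\pi i\tau_n(t)}\big(A_n(t+\tau(t))-A_n(t)\big)+\big(e^{2\pi i\tau_n(t)}-1\big)A_n(t).
\]
The first term has norm at most $\sqrt2\|\tau\|_\infty\|A_n'\|_2$ by Lemma~\ref{lem:disp}. The second has norm at most $\varepsilon\|A_n\|_2$, since $|e^{2\pi i\tau_n}-1|^2=2-2\cos(2\pi\tau_n)\le\varepsilon^2$. Summing over $n$ and applying Lemma~\ref{lem:contr} gives \eqref{eq:main}. For the first item, take $\varepsilon=0$ and use $\|A_n'\|_2\le C_n\|w\|_2$. For the second, take $\tau=0$ and use $\|A_n\|_2\le\sqrt L/n$.
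\end{proof}

\begin{Remark}
The proof in~\cite{BDH} requires $\|\tau\|_\infty<\frac12$ and gives $D^2=2+2\|w\|_2^2$, whereas here $\|\tau\|_\infty$ is arbitrary and $D^2=2\|w\|_2^2$. For $L=1$, which is the length in seconds of the segments in the experiments of~\cite{BDH}, the second item is exactly the published bound.
\end{Remark}

\begin{Remark}\label{rem:literal}
The network enters only through Lemma~\ref{lem:contr}, so Proposition~\ref{prop:main} holds for every contractive feature extractor. If the conventions of Remark~\ref{rem:conv} are dropped, no bound for the whole feature vector holds in general: with $\alpha_\ell=\beta_\ell=1$ and $g_\ell$ the unit impulse for all $\ell\ge2$, the output of Layer~1 is repeated infinitely often. However, all our bounds then still hold for the outputs of each single layer $\ell$, with an extra factor $\sqrt{\alpha_{\ell+1}}$. Indeed, \eqref{eq:frame} still gives $d_\ell\le d_0$. Moreover, $\|x*\phi_\ell\|_2^2\le\alpha_{\ell+1}\|x\|_2^2$, as one sees by applying \eqref{eq:frame} to $T_{-r}x$ and summing (for $\ell=0$, integrating) over $0\le r<\alpha_{\ell+1}$.
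\end{Remark}

\subsection{Counterexamples}\label{examples}
\noindent
The following examples explain the two places where our statements depart from~\cite{BDH}. They are not used in the proofs above.

\subsubsection{A Long Tone with Vibrato}
\noindent
Let $g_1\ge0$ be integrable and let $g_2\ge0$, as is the case for Gaussian, Hann and rectangular windows. Fix $0<\varepsilon\le2$ and $0<\theta<\frac1{2\pi}\arccos(1-\frac{\varepsilon^2}2)$. Take
\[
N=1,\qquad\xi_0=\beta_1,\qquad\tau=0,\qquad\tau_1(t)=\theta\sin(2\pi t/\alpha_1),
\]
and a smooth envelope $0\le A_1\le1$ that equals $1$ on $[-L/4,L/4]$ and vanishes outside $[-L/2,L/2]$. All hypotheses of (\cite{BDH}, Proposition~3) hold, for some $C_1$, and the bound claimed there is $\varepsilon$, whatever $L$ is.

Let $y=U_1[1]f-U_1[1]\mathfrak Df$. As $\tau_1$ has period $\alpha_1$,
\[
y(k)=\int A_1(u+\alpha_1k)g_1(u)\,du-\Big|\int A_1(u+\alpha_1k)e^{2\pi i\tau_1(u)}g_1(u)\,du\Big|\ \ge\ 0 .
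\]
The number $\eta=\int g_1-|\int e^{2\pi i\tau_1}g_1|$ is positive, because $e^{2\pi i\tau_1}$ is not constant on any set of positive measure. For $|\alpha_1k|\le L/8$ and large $L$,
\[
y(k)\ge\eta-2\int_{|u|>L/8}g_1(u)\,du\ge\frac\eta2 .
\]
Choose $k_0$ with $g_2(k_0)>0$. The sequence $V_2[0]y$ is one component of $\Phi(f)-\Phi(\mathfrak Df)$, and by positivity $V_2[0]y(m)\ge g_2(k_0)\,y(\alpha_2m+k_0)$. Counting the $m$ with $|\alpha_1(\alpha_2m+k_0)|\le L/8$, we obtain, for large $L$,
\[
\|\Phi(f)-\Phi(\mathfrak Df)\|_2\ge\frac{\eta\,g_2(k_0)}2\Big(\frac L{4\alpha_1\alpha_2}-1\Big)^{1/2}.
\]
Thus the published bound fails, and the order $\sqrt L$ in Proposition~\ref{prop:main} is optimal. The argument applies equally to the unsampled output $y*g_2$, so it does not depend on the conventions of Remark~\ref{rem:conv}.

\subsubsection{A Window with Unbounded Support}
\noindent
Let $g_1$ be a Gaussian, $N=n_0=j=1$ and $\xi_0=\beta_1$. Take an envelope $A_1\not\equiv0$ that vanishes on $[-\alpha_1,\alpha_1]$. Then $a(0)=0$ and $E_1(0)=\int A_1g_1>0$, whereas the bound of (\cite{BDH}, Proposition~1) is zero at $k=0$. Hence $R$ cannot be replaced by $\alpha_1$ in \eqref{eq:E1} for general windows.

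\section{Discussion and Future Work}
\noindent
Deformation stability of GS follows from the upper frame bound, the triangle inequality and the Cauchy--Schwarz inequality. The decay hypothesis of~\cite{BDH} serves only to bound $\|A_n'\|_2$. In fact, the proof of \eqref{eq:main} works unchanged for envelopes in $H^1(\mathbb R)$, for arbitrary carrier phases, and for a different displacement in each harmonic.

The shortcut is specific to one variable. In higher dimensions, $H^1$ functions can be unbounded, and a bounded displacement can map a whole ball to a point where the function is very large. This explains why results stated in every dimension~\cite{GWB,KGMB,NT} need more control of the gradient or regularity of $\tau$, although audio signals require neither.

Like every decoupling argument, ours makes no use of the averaging performed by the network. It would be of interest to determine how much this averaging improves the envelope bound for a given choice of windows.

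\begin{thebibliography}{9}

\bibitem{mallat}
S.~Mallat. Group invariant scattering. \emph{Comm. Pure Appl. Math.}, 65(10):1331--1398, 2012.

\bibitem{AM}
J.~And\'en and S.~Mallat. Deep scattering spectrum. \emph{IEEE Trans. Signal Process.}, 62(16):4114--4128, 2014.

\bibitem{WB}
T.~Wiatowski and H.~B\"olcskei. A mathematical theory of deep convolutional neural networks for feature extraction. \emph{IEEE Trans. Inform. Theory}, 64(3):1845--1866, 2018.

\bibitem{BDH}
R.~Bammer, M.~D\"orfler and P.~Harar. Gabor frames and deep scattering networks in audio processing. \emph{Axioms}, 8(4):106, 2019. arXiv:1706.08818.

\bibitem{GWB}
P.~Grohs, T.~Wiatowski and H.~B\"olcskei. Deep convolutional neural networks on cartoon functions. In \emph{Proc. IEEE ISIT}, 2016. arXiv:1605.00031.

\bibitem{NT}
F.~Nicola and S.~I. Trapasso. On the stability of deep convolutional neural networks under irregular or random deformations. arXiv:2104.11977, version of April 2021.

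\bibitem{KGMB}
M.~Koller, J.~Gro{\ss}mann, U.~M\"onich and H.~Boche. Deformation stability of deep convolutional neural networks on Sobolev spaces. In \emph{Proc. IEEE ICASSP}, 2018.

\bibitem{GT}
M.~Getter and S.~I. Trapasso. The stability landscape in wave-packet scattering: geometric rigidity and sharp Sobolev thresholds. arXiv:2607.21578, 2026.

\end{thebibliography}
\end{document}
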